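# The Identification Rate of Sources with Memory: Ergodic Data and Weakly Mixing Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity identification scheme stores a short signature of a data sequence and uses it to reject dissimilar queries, without ever rejecting a similar one. The smallest rate at which false positives vanish is the *identification rate*. It is known for memoryless finite-alphabet and Gaussian sources, and a water-filling formula has been proposed for Gaussian sources with memory. In this paper, we determine it for every stationary ergodic data source and every independent, stationary, weakly mixing query source. The alphabets are Polish spaces, and the per-letter distance is continuous with an integrable bound. The rate is given by a multi-letter optimal transport formula, and the strong converse holds, although the sources may have no concentration of measure. Both statements can fail without weak mixing. We then show that, under the quadratic distance, Gaussian sources are the hardest in this class for given data and query spectral densities. For a weakly mixing finite-alphabet source queried by an independent copy under the Hamming distance, we show that every positive threshold requires a positive rate if and only if the source is a stationary coding of an i.i.d. process.

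## I. Introduction

A database can answer similarity queries from short signatures of its entries. Each answer is *no* or *maybe*. A false *maybe* costs one verification, whereas a false *no* loses a match, so only the first kind of error is allowed. The basic question is how many bits a signature needs. Since audio, images and genomes are strongly correlated, the question matters most for sources with memory.

Ahlswede, Yang and Zhang [1] introduced identification from compressed data. Ingber and Weissman [2] found the identification rate of memoryless finite-alphabet sources and proved a strong converse. Ingber, Courtade and Weissman [3] solved the memoryless Gaussian case and showed that it is the hardest for given variances. They left the converse for other continuous sources open.

Wu, Wang and Flierl [4] took up sources with memory. For Gaussian data and queries with a common spectrum, they derived a reverse water-filling formula by allocating rate among Karhunen–Loève components. Their optimization is confined to component-based schemes. In addition, their AND rule can reject a similar pair that exceeds the threshold of one component. Hence their argument does not settle the problem over all admissible schemes. We know of no coding theorem for general sources with memory.

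The converses in [2] and [3] rest on the blowing-up lemma and on spherical isoperimetry. Such tools are not available in general. A finite-alphabet ergodic source has even an approximate blowing-up property only if it is a stationary coding of an i.i.d. process [5], and there are sources with a trivial tail that are not of this kind [6].

In this paper, we show that for ergodic data, weakly mixing queries and thresholds $D$ below the mean distance,

$$
R_{\rm ID}^*(D)=\inf_{k\ge1}\ \inf\Big\{\tfrac1kI(X^k;U):\ \mathbb E\,\bar\rho(P_{X^k|U},P_{Y^k})>D\Big\},\tag{1}
$$

where $\bar\rho$ is the per-letter transport cost. At every smaller rate, the probability of *maybe* tends to one. This strong converse is the main difficulty. In place of the independent components of [4], we use Austin's decomposition of a measure into concentrated components [7]. That decomposition is cheap only when the total correlation is small, which need not be true of a quantization cell. Our key step shows that it is true of *nearly optimal* cells, once a small fraction of the data has been revealed.

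We also use Marton's sequential coupling [8], conditioning on a success event as in [9], and the idea of reducing correlations by revealing random coordinates [10], [11]. The direct part is a block version of that in [1], [2].

The outline is as follows. Section II states the problem and Section III proves (1). Section IV treats sources with given spectra and confirms the formula of [4]. Section V studies identification at zero rate, and Section VI the computation of (1). Section VII concludes.

*Logarithms are natural. We write $X^n=(X_1,\dots,X_n)$ and use boldface for blocks of letters. The conditional law $P_{X|U}$ is regarded as a random measure. Relative entropy is denoted by $\mathrm{KL}$. For a finite-alphabet source with entropy rate $h_X$, we put $\kappa_X(k)=H(X^k)/k-h_X$, which decreases to zero.*

## II. Similarity Queries

The data $X$ and the query $Y$ are independent stationary processes on Polish alphabets $\mathcal X$ and $\mathcal Y$. The distance between sequences is

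$$d(x^n,y^n)=\frac1n\sum_{i=1}^n\rho(x_i,y_i).$$

We assume throughout that $\rho$ is continuous and that

$$0\le\rho(x,y)\le a(x)+b(y),\qquad \mathbb E\,a(X_1)+\mathbb E\,b(Y_1)<\infty,\tag{2}$$

for some measurable $a,b\ge0$. This covers every distance on finite alphabets, and the quadratic distance for sources of finite variance.

A rate-$R$ scheme consists of a *signature assignment* $T:\mathcal X^n\to\{1,\dots,\lfloor e^{nR}\rfloor\}$ and a *query function* $g$ with values in $\{\text{no},\text{maybe}\}$. For $D\geq 0$, it is *$D$-admissible* if $g(T(x^n),y^n)=\text{maybe}$ whenever $d(x^n,y^n)\le D$. Let $p_n(R,D)$ be the infimum of $\Pr\{\text{maybe}\}$ over such schemes. The *identification rate* is

$$R^*_{\rm ID}(D)=\inf\{R>0:\ p_n(R,D)\to0\}.$$

A source is *weakly mixing* if, for all events $A,B$,

$$\frac1n\sum_{t<n}\big|P(A\cap\sigma^{-t}B)-P(A)P(B)\big|\to0,$$

where $\sigma$ is the shift. Examples are functions of irreducible aperiodic finite Markov chains, and Gaussian processes with a spectral density.

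For laws $\mu,\nu$ on sequences of equal length, let $\bar\rho(\mu,\nu)$ be the minimum of $\mathbb E\,d$ over their couplings. We write $\bar d$ when $\rho$ is the Hamming distance. We use three standard properties.

First, $\bar\rho$ is jointly convex, so conditioning increases the cost. If $(X^n,U,U')$ is independent of $(Y^n,W,W')$, then

$$\mathbb E\,\bar\rho(P_{X^n|U},P_{Y^n|W})\le\mathbb E\,\bar\rho(P_{X^n|U,U'},P_{Y^n|W,W'}).\tag{3}$$

Second, if $\rho\le1$, gluing couplings gives

$$|\bar\rho(\mu,\nu)-\bar\rho(\mu',\nu')|\le\bar d(\mu,\mu')+\bar d(\nu,\nu').\tag{4}$$

Third, if $Z$ consists of blocks $\mathbf Z_1,\dots,\mathbf Z_m$ of equal length, then

$$\bar\rho\Big(P_Z,\bigotimes_j\nu_j\Big)\le\frac1m\sum_j\mathbb E\,\bar\rho(P_{\mathbf Z_j|\mathbf Z_{<j}},\nu_j).\tag{5}$$

This follows by coupling the blocks optimally one after another, and any order may be used [8].

## III. Identification Rate of Sources with Memory

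In this section, $X$ is ergodic and $Y$ is weakly mixing.

### A. A Block-based Model

Define

$$D_k(R)=\sup_{U:\ I(X^k;U)\le kR}\mathbb E\,\bar\rho(P_{X^k|U},P_{Y^k}),\qquad D^*(R)=\sup_kD_k(R).$$

We call the expectation the *cost* of the test channel $P_{U|X^k}$.

**Lemma 1.** *The functions $D_k$ and $D^*$ are bounded, nondecreasing and concave, hence continuous for $R>0$. Moreover, $D_k(R)\to D^*(R)$.*

*Proof.* Boundedness follows from (2), and concavity of $D_k$ from time sharing. Apply two test channels independently to adjacent blocks of lengths $k$ and $l$. The mutual information is at most the sum of the two individual ones. Every coupling restricts to a coupling on each block, so by (3) the unnormalized cost is at least the sum of the two. Thus $kD_k(R)$ is superadditive. Hence $D_k\to D^*$, and the limit is concave. ∎

Until Subsection F, the alphabets are finite and $\rho\le1$.

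A sequence of consecutive $k$-blocks of an ergodic source need not be ergodic. As in [12, Sec. 9.8], we therefore stagger the blocks. Fix $k$ and let $L$ be the largest integer with $k(Lk+1)\le n$. Form $k$ consecutive segments, each made of $L$ blocks of length $k$ followed by one unused position. This gives $m=kL$ blocks $\mathbf X_j$ and $\mathbf Y_j$.

As $n\to\infty$ with $k$ fixed, the number of unused positions is bounded. They change normalized costs and entropies by $O(1/n)$. We absorb this in $o(1)$ terms and pass freely between a sequence and its list of blocks.

**Lemma 2.** *As $n\to\infty$:*

*(a) the empirical distribution of $\mathbf X_1,\dots,\mathbf X_m$ converges in probability to $P_{X^k}$;*

*(b) the variance of $\frac1m\sum_j\varphi_j(\mathbf Y_j)$ tends to zero, uniformly over functions $\varphi_j:\mathcal Y^k\to[0,1]$.*

*Proof.* (a) For $0\le i<k$, the blocks of segment $i$ start at the positions $1+i+kj$ with $iL\le j<(i+1)L$. By Birkhoff's theorem for $\sigma^k$, the frequency of a word along the whole progression $1+i+kj$ converges almost surely. Its frequency in segment $i$ has the same limit. The mean of these $k$ limits is the frequency over all positions, which by ergodicity is the probability of the word.

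(b) Put

$$\alpha(t)=\sum_{y,y'\in\mathcal Y^k}\big|P(Y_1^k=y,\,Y_{t+1}^{t+k}=y')-P_{Y^k}(y)P_{Y^k}(y')\big|.$$

Two terms whose blocks start $t$ positions apart have covariance at most $\alpha(t)$. The variance is thus at most $\frac2m\sum_{0\le t<n}\alpha(t)$, which vanishes by weak mixing. ∎

### B. A Sufficient Condition

**Lemma 3.** *If $R>0$ and $D<D^*(R)$, then $p_n(R,D)\to0$.*

*Proof.* By Lemma 1, there are $k$, $\eta>0$ and a test channel with $I(X^k;U)<kR$ and cost greater than $D+3\eta$. By finely quantizing the posterior $P_{X^k|U}$, we may take $U$ finite-valued. Linear programming duality gives functions $f_u,f'_u$ with

$$f_u(\mathbf x)+f'_u(\mathbf y)\le d(\mathbf x,\mathbf y),\qquad F+F'>D+3\eta.$$

Here $F=\mathbb Ef_U(X^k)$ and $F'=\mathbb Ef'_U(Y^k)$, with $Y^k$ independent of $U$.

By Lemma 2(a) and the covering lemma [13, Lemma 3.3], there is a codebook of $\lfloor e^{nR}\rfloor-1$ words $u^m$ that, with probability tending to one, contains a word jointly typical with the data blocks. For a small enough typicality parameter, such a word satisfies

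$$\frac1m\sum_jf_{u_j}(\mathbf x_j)\ge F-\eta,\qquad\frac1m\sum_j\mathbb Ef'_{u_j}(Y^k)\ge F'-\eta.$$

The signature is the index of a word satisfying these inequalities, or an erasure if there is none. The answer is *no* exactly when there is no erasure and $\frac1m\sum_jf'_{u_j}(\mathbf y_j)\ge F'-2\eta$.

In that case $d(x^n,y^n)\ge\frac{mk}n(F+F'-3\eta)>D$ for large $n$, so the scheme is admissible. The query is independent of the signature. Hence Lemma 2(b) and Chebyshev's inequality give $\Pr\{\text{no}\}\to1$. ∎

### C. Concentrated Components

Let $Z$ be a random sequence of length $n$ over a finite alphabet. We call a finite-valued variable $V$ a *$(K,r)$-decomposition* of $Z$ if there are numbers $r_v\ge0$ with $\mathbb E\,r_V\le r$ such that

$$\bar d(\mu,P_{Z|V=v})\le\frac Kn\mathrm{KL}(\mu\|P_{Z|V=v})+r_v\quad\text{for all }\mu\text{ and }v.\tag{6}$$

**Lemma 4** (Austin). *For every $r>0$ there is a constant $c$, depending only on $r$, with the following property. Let $Z$ consist of $m$ blocks of length $\ell$ over any finite alphabet, with total correlation $E=\sum_jH(\mathbf Z_j)-H(Z)$. Then $Z$ has a $(c\ell,r)$-decomposition $V$ with $H(V)\le c(1+E)$.*

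*Proof.* Apply [7, Theorem B] to the alphabet of blocks, with both tolerances equal to $r/2$. That theorem writes $P_Z$ as a mixture of at most $c'e^{c'E}$ measures, where $c'$ depends only on $r$. Apart from one term of weight less than $r/2$, every term $\nu$ satisfies

$$\bar d_{\rm block}(\mu,\nu)\le\frac{2400}{rm}\mathrm{KL}(\mu\|\nu)+\frac r2\quad\text{for all }\mu.$$

Here $\bar d_{\rm block}\ge\bar d$ is the transport distance for the fraction of unequal blocks. Let $V$ be the index of the term. Put $r_v=1$ for the exceptional term and $r_v=r/2$ otherwise. ∎

The next lemma makes the query blocks nearly independent given a little side information. It follows the way Lemma 4 is used in [7].

**Lemma 5.** *For every $\eta>0$ there are a constant $K$ and, for arbitrarily large $k$, a finite channel $P_{V|Y^k}$ with $H(V)\le\eta k$ and the following property. Put $\nu_v=P_{Y^k|V=v}$. Let $W$ be any finite-valued variable jointly distributed with $Y^n$. Obtain $V^m$ by passing the blocks $\mathbf Y_j$ through the channel with fresh independent randomness. Then*

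$$\mathbb E\,\bar d\Big(P_{Y^n|W,V^m},\bigotimes_j\nu_{V_j}\Big)\le\eta+\frac KnI(Y^n;W)+o(1).\tag{7}$$

*Proof.* Take $c$ from Lemma 4 with $r=\eta/2$. Choose $\ell$ with $c\,\kappa_Y(\ell)\le\eta/2$, and put $K=c\ell$. If $k$ is a multiple of $\ell$, the $\ell$-blocks of $Y^k$ have total correlation at most $k\kappa_Y(\ell)$. Hence $Y^k$ has a $(K,\eta/2)$-decomposition $V$ with $H(V)\le c+\eta k/2$. Take $k$ so large that $H(V)\le\eta k$ and $K\kappa_Y(k)\le\eta/2$.

By (5) and (6), the left side of (7) is at most $\eta/2+KQ/(mk)$, where

$$Q=\sum_j\mathbb E\,\mathrm{KL}(P_{\mathbf Y_j|W,V^m,\mathbf Y_{<j}}\|\nu_{V_j})=\sum_jH(\mathbf Y_j|V_j)-H(\mathbf Y_1,\dots,\mathbf Y_m|W,V^m).$$

The channel is memoryless, so $I(Y^n;V^m|W)\le\sum_jI(\mathbf Y_j;V_j)$. Therefore

$$Q\le mH(Y^k)-H(\mathbf Y_1,\dots,\mathbf Y_m)+I(Y^n;W)\le mk\,\kappa_Y(k)+I(Y^n;W)+O(1).$$

This gives (7). ∎

### D. A Necessary Condition

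We first prove the strong converse for a relaxed problem, in which the query law is conditioned on side information. For $s,\delta>0$, define

$$\Lambda_\delta(s)=\sup\Big\{\mathbb E\,\bar\rho(P_{X^n|U},P_{Y^n|W})-\frac snI(X^n;U)\Big\}.$$

The supremum is over all $n\ge1/\delta$ and all finite-valued $U,W$ such that $(X^n,U)$ is independent of $(Y^n,W)$ and $I(Y^n;W)\le\delta n$. Put

$$\Lambda(s)=\lim_{\delta\downarrow0}\Lambda_\delta(s),\qquad\Lambda^*(s)=\sup_{R\ge0}\{D^*(R)-sR\}.$$

Both functions are convex and take values in $[0,1]$.

**Lemma 6.** *If $p_n(R,D)$ does not tend to one, then $D-sR\le\Lambda(s)$ for every $s>0$.*

*Proof.* For some $\varepsilon>0$ and infinitely many $n$, there is a $D$-admissible scheme with $\Pr\{\text{no}\}\ge2\varepsilon$. Fix $\eta>0$. Take $k\ge1/\eta$ and $V$ from Lemma 5, with $\kappa_X(k)\le\eta$.

By Lemma 2(a) and the Shannon–McMillan theorem, there are sets $G_n\subset\mathcal X^n$ of probability tending to one such that, uniformly for $x^n\in G_n$,

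- $0<P(x^n)\le e^{-n(h_X-o(1))}$;
- the empirical distribution of the blocks is within $o(1)$ of $P_{X^k}$.

Let $B_u$ be the set of queries rejected by the signature $u$. With probability at least $\varepsilon$, the signature $u=T(X^n)$ satisfies $P_{Y^n}(B_u)\ge\varepsilon$. For large $n$, some such $u$ has a cell $A=T^{-1}(u)\cap G_n$ of probability at least $\varepsilon e^{-nR}/2$. If $Z$ is uniform on $A$, then

$$H(Z)\ge n(h_X-R-o(1)).\tag{8}$$

Let $W$ be the indicator of $\{Y^n\in B_u\}$. By admissibility, $d>D$ on $A\times B_u$. Hence $D\le\bar\rho(P_Z,P_{Y^n|W,V^m})$ on the event $W=1$. We take the expectation given this event and apply (4), (7) and (5):

$$D\le\mathbb E\Big[\frac1m\sum_j\varphi_j(V_j)\,\Big|\,W=1\Big]+\frac\eta\varepsilon+o(1),\qquad\varphi_j(v)=\mathbb E\,\bar\rho(P_{\mathbf Z_j|\mathbf Z_{<j}},\nu_v).$$

Here $\varphi_j(V_j)$ may be replaced by $\mathbb E[\varphi_j(V_j)|\mathbf Y_j]$. Since $P(W=1)\ge\varepsilon$, Lemma 2(b) and the Cauchy–Schwarz inequality show that removing the conditioning changes the expectation by $o(1)$.

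Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $Z$, and put $U'=(J,\mathbf Z_{<J})$. We have shown that

$$D\le\mathbb E\,\bar\rho(P_{\mathbf Z_J|U'},P_{Y^k|V})+\eta/\varepsilon+o(1),$$

with $U'$ and $V$ independent. By (8), $H(\mathbf Z_J|U')\ge k(h_X-R-o(1))$.

It remains to correct the marginal. The law of $\mathbf Z_J$ tends to $P_{X^k}$ and is absolutely continuous with respect to it. Thus $P_{X^k}=(1-\theta)P_{\mathbf Z_J}+\theta P'$ for some law $P'$ and some $\theta=o(1)$. Let $(X^k,U)$ equal $(\mathbf Z_J,U')$ with probability $1-\theta$. Otherwise, draw $X^k$ from $P'$ and let $U$ be a new symbol. This changes the cost by $o(1)$, and $I(X^k;U)/k\le R+\eta+o(1)$. Since $I(Y^k;V)\le\eta k$, we obtain

$$D-sR\le\Lambda_\eta(s)+\eta/\varepsilon+s\eta.$$

Let $\eta\to0$. ∎

### E. Removing the Side Information

**Lemma 7.** *For every $s>0$, $\Lambda(s)=\Lambda^*(s)$.*

*Proof.* Taking $W$ constant and using Lemma 1 gives $\Lambda\ge\Lambda^*$. Both functions are continuous, and a convex function is differentiable on a dense set. It therefore suffices to prove $\Lambda(s)\le\Lambda^*(s)$ when $R_0=-\Lambda'(s)$ exists.

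Along some sequence $n\to\infty$, there are $U,W$ with $I(Y^n;W)=o(n)$ and

$$\mathbb E\,\bar\rho(P_{X^n|U},P_{Y^n|W})-\frac snI(X^n;U)\ge\Lambda(s)-o(1).\tag{9}$$

Fix $r,\beta\in(0,1)$, and let $c=c(r)$ be the constant of Lemma 4.

*Step 1: Nearly optimal test channels have nearly the same rate.* Choose $\alpha\in(0,s)$ with

$$\Lambda(s\pm\alpha)\le\Lambda(s)\mp\alpha R_0+\alpha\beta^2.$$

Next, choose $0<\eta\le\alpha\beta^2$ with $\Lambda_\eta(s\pm\alpha)\le\Lambda(s\pm\alpha)+\alpha\beta^2$. Finally, take $k\ge1/\eta$ and $V$ from Lemma 5, with $s\,\kappa_X(k)\le\alpha\beta^2$.

For a finite test channel $P_{U'|X^k}$, put

$$e=\mathbb E\,\bar\rho(P_{X^k|U'},P_{Y^k|V}),\qquad i=I(X^k;U')/k,$$

with $U'$ and $V$ independent. By definition, $e-(s\pm\alpha)i\le\Lambda_\eta(s\pm\alpha)$. The two signs together give

$$e-si+\alpha|i-R_0|\le\Lambda(s)+2\alpha\beta^2.\tag{10}$$

*Step 2: Reveal the blocks in random order.* Let $\pi$ be an independent uniform permutation of $\{1,\dots,m\}$. Put

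$$S_t=\big(U,\ \pi(1),\dots,\pi(t-1),\ \mathbf X_{\pi(1)},\dots,\mathbf X_{\pi(t-1)}\big),\qquad U_t=(S_t,\pi(t)).$$

The block $\mathbf X_{\pi(t)}$ has law $P_{X^k}$. Hence $(\mathbf X_{\pi(t)},U_t)$ defines a test channel, whose parameters we denote by $(e_t,i_t)$. The chain rule gives

$$\frac1m\sum_ti_t=\frac1nI(X^n;U)+\kappa_X(k)+o(1).$$

We now condition the query on $V^m$ by (3), apply (4) and (7), and use (5) in the order $\pi$. This gives

$$\mathbb E\,\bar\rho(P_{X^n|U},P_{Y^n|W})\le\mathbb E\,\bar\rho\Big(P_{X^n|U},\bigotimes_j\nu_{V_j}\Big)+\eta+o(1)\le\frac1m\sum_te_t+\eta+o(1).$$

By (9), the average of $e_t-si_t$ is therefore at least $\Lambda(s)-2\alpha\beta^2-o(1)$. Averaging (10), we find for large $n$ that

$$\frac1m\sum_t|i_t-R_0|\le5\beta^2.$$

In particular, some $t_0\le\lceil\beta m\rceil$ satisfies $|i_{t_0}-R_0|\le5\beta$.

*Step 3: Refine the cells into concentrated components.* Let $S=S_{t_0}$. Given $S$, the index $\pi(t_0)$ is uniform over the unrevealed blocks and independent of the data. Therefore

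$$
\begin{aligned}
\sum_jH(\mathbf X_j|S)-H(\mathbf X_1,\dots,\mathbf X_m|S)
&=(m-t_0+1)H(\mathbf X_{\pi(t_0)}|U_{t_0})-\sum_{t\ge t_0}H(\mathbf X_{\pi(t)}|U_t)\\
&=k\sum_{t\ge t_0}(i_t-i_{t_0})\le10\beta n.
\end{aligned}
$$

Apply Lemma 4 to the law of the blocks given each value of $S$. We obtain a variable $V'$ with $H(V'|S)\le c(1+10\beta n)$ such that $\tilde U=(S,V')$ is a $(ck,r)$-decomposition of the data. At most $\beta m$ blocks were revealed, so

$$I(X^n;\tilde U)\le I(X^n;U)+\beta n(\log|\mathcal X|+10c)+c.\tag{11}$$

*Step 4: Remove $W$.* Fix a value $u$ of $\tilde U$ and put $\mu_u=P_{X^n|\tilde U=u}$. Take an optimal coupling $(Z,Y^n)$ of $\mu_u$ and $P_{Y^n}$, and generate $W$ from $Y^n$. Conditioning this coupling on $W$ shows that

$$\mathbb E\,\bar\rho(P_{Z|W},P_{Y^n|W})\le\bar\rho(\mu_u,P_{Y^n}).$$

Moreover, $\mathbb E\,\mathrm{KL}(P_{Z|W}\|\mu_u)=I(Z;W)\le I(Y^n;W)=o(n)$. By (4) and (6), uniformly in $u$,

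$$\mathbb E\,\bar\rho(\mu_u,P_{Y^n|W})\le\bar\rho(\mu_u,P_{Y^n})+r_u+o(1).$$

We average over $u$. Since $\tilde U$ refines $U$, (3) gives

$$\mathbb E\,\bar\rho(P_{X^n|U},P_{Y^n|W})\le D^*\big(I(X^n;\tilde U)/n\big)+r+o(1).$$

Together with (9) and (11), this yields

$$\Lambda(s)\le\Lambda^*(s)+r+s\beta(\log|\mathcal X|+10c).$$

The constant $c$ depends only on $r$. We may thus let $\beta\to0$ and then $r\to0$. ∎

### F. Identification Rate $R_{\rm ID}^*$

**Theorem 1.** *Let $X$ and $Y$ be independent stationary sources on Polish alphabets, with $X$ ergodic and $Y$ weakly mixing. Let $\rho$ be continuous and satisfy (2). Then, for every $R>0$,*

$$\lim_{n\to\infty}p_n(R,D)=\begin{cases}0,&D<D^*(R),\\1,&D>D^*(R).\end{cases}\tag{12}$$

*For $0\le D<\mathbb E\,\rho(X_1,Y_1)$, the identification rate is given by (1), and $p_n(R,D)\to1$ whenever $R<R^*_{\rm ID}(D)$.*

*Proof.* First let the alphabets be finite, and scale $\rho$ so that $\rho\le1$. Lemma 3 gives the first line of (12). If $p_n(R,D)$ does not tend to one, Lemmas 6 and 7 give

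$$D\le\inf_{s>0}\{\Lambda^*(s)+sR\}=D^*(R).$$

The equality follows by taking $s$ to be a supergradient of $D^*$ at $R$, or by letting $s\downarrow0$ if that supergradient is zero.

For general alphabets, fix $\eta>0$. For a constant $M$ and compact sets $C\subset\mathcal X$, $C'\subset\mathcal Y$, put

$$\psi(x)=\eta/2+(a(x)-M)_++(a(x)+M)\mathbf 1\{x\notin C\},$$

and define $\psi'(y)$ likewise from $b$ and $C'$. Choosing first $M$ and then $C,C'$ large makes both means at most $\eta$. Partition $C$ and $C'$ into finitely many cells so that $\rho$ varies by at most $\eta$ on each product of cells. Add the complements of $C$ and $C'$ as extra cells, and let $q,q'$ be the resulting quantizers. On each product of cells inside $C\times C'$, let $\tilde\rho$ be a value taken there by $\rho$. Elsewhere let $\tilde\rho=0$. By (2),

$$|\rho(x,y)-\tilde\rho(q(x),q'(y))|\le\psi(x)+\psi'(y).\tag{13}$$

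The quantized sources inherit ergodicity and weak mixing. Let $\tilde D^*$ be their function $D^*$. Couplings can be pushed forward to the quantized alphabets and lifted back, so by (13) the two costs of any $U$ differ by at most $2\eta$. Quantizing the data does not increase mutual information, and each test channel for the quantized data is also one for the original data, with the same mutual information. Hence $|D^*-\tilde D^*|\le2\eta$.

Call a sequence *flagged* if its average of $\psi$, or of $\psi'$, exceeds $2\eta$. By the ergodic theorem, this has vanishing probability. With one extra signature, we can answer *maybe* whenever either sequence is flagged. In this way, a $(D+4\eta)$-admissible scheme for the quantized sources becomes a $D$-admissible scheme for the original ones.

Conversely, take a $D$-admissible scheme for the original sources. For each quantized data or query sequence of positive probability, independently draw one preimage from its conditional law. Apply the scheme, with flags, to the preimages, and answer *maybe* on sequences of probability zero. By (13), the result is $(D-4\eta)$-admissible for $\tilde\rho$. Its expected probability of *no* is at least that of the original scheme minus $o(1)$, so the same holds for some fixed choice of preimages. Since $\eta$ is arbitrary and $D^*$ is continuous, (12) follows.

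Finally, $\sup_RD^*(R)=\mathbb E\,\rho(X_1,Y_1)$. The independent coupling gives one inequality, and $U=q(X_1)$ with $\eta\to0$ gives the other. A nondecreasing concave function is strictly increasing wherever it is below its supremum. The remaining statements therefore follow from (12). ∎

Weak mixing is preserved by stationary codings. The next example shows that, among ergodic query sources, it is exactly the condition under which the theorem holds for the source and for all its codings.

**Example 1.** Suppose that $Y$ is ergodic but not weakly mixing. Then there is an eigenfunction $f$ of the shift with $|f|=1$ and eigenvalue $\lambda\ne1$, so that $\mathbb Ef=0$. Let $Y'_t=f(\sigma^tY)=\lambda^tf(Y)$, let $X'$ be an independent copy of $Y'$, and take $\rho(x,y)=|x-y|^2$.

At every length, the distance equals $\Theta=|X'_1-Y'_1|^2$, which has mean $2$. A fixed fine quantization of $X_1'$ describes the whole data sequence accurately. Hence $D^*(R)=2$ for all $R>0$, and for large $n$,

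$$0<P(\Theta\le1)\le p_n(R,1)\le P(\Theta\le3/2)<1.$$

Both the formula and the strong converse fail.

## IV. Identification Rate of Sources with Given Spectra

Let $X$ and $Y$ be real and zero-mean, with positive finite variances $\sigma_X^2,\sigma_Y^2$ and spectral densities $\Phi_X,\Phi_Y$. Put $\Psi=\sqrt{\Phi_X\Phi_Y}$ and

$$R(\tau)=\frac1{2\pi}\int_{-\pi}^\pi\max\Big(0,\log\frac{\Psi(\omega)}\tau\Big)d\omega,\qquad D(\tau)=\sigma_X^2+\sigma_Y^2-\frac1\pi\int_{-\pi}^\pi\min(\tau,\Psi(\omega))\,d\omega.$$

Let $\Sigma_X,\Sigma_Y$ be the covariance matrices of order $k$, which are positive definite. Define

$$\Delta_k=\tfrac1k\mathrm{KL}\big(P_{X^k}\|\mathcal N(0,\Sigma_X)\big)+\tfrac1k\mathrm{KL}\big(P_{Y^k}\|\mathcal N(0,\Sigma_Y)\big),\qquad\Delta=\liminf_k\Delta_k.$$

We use Fathi's inequality [14]. Let $\gamma$ be the standard Gaussian law on $\mathbb R^k$. If $\nu$ is centered and $\mu$ is arbitrary, then some coupling $(Z,Z')$ of $\mu$ and $\nu$ satisfies

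$$\mathbb E\|Z-Z'\|^2\le2\,\mathrm{KL}(\mu\|\gamma)+2\,\mathrm{KL}(\nu\|\gamma).\tag{14}$$

**Theorem 2.** *Let $X$ and $Y$ be as above, with $X$ ergodic and $Y$ weakly mixing, and let $\rho(x,y)=(x-y)^2$. For $0<\tau<\operatorname{ess\,sup}\Psi$,*

$$R(\tau)-\Delta\le R^*_{\rm ID}(D(\tau))\le R(\tau).$$

*In particular, Gaussian sources have identification rate $R(\tau)$, and no such pair with the same spectra needs more.*

*Proof.* Take the singular value decomposition $\Sigma_X^{1/2}\Sigma_Y^{1/2}=O\operatorname{diag}(\lambda_i)\,O'^{\mathsf T}$. The vectors $\xi=O^{\mathsf T}\Sigma_X^{-1/2}X^k$ and $\zeta=O'^{\mathsf T}\Sigma_Y^{-1/2}Y^k$ have identity covariance. A family of couplings of $P_{X^k|U}$ and $P_{Y^k}$ is a joint law in which $U$ is independent of $\zeta$. Its cost is

$$\sigma_X^2+\sigma_Y^2-\frac2k\sum_i\lambda_ic_i,\qquad c_i=\mathbb E\,\xi_i\zeta_i\le1.$$

Put $t_i=\max(1,\lambda_i/\tau)$, so that $\lambda_i/t_i=\min(\tau,\lambda_i)$. Put also

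$$R^{(k)}=\frac1k\sum_i\log t_i,\qquad D^{(k)}=\sigma_X^2+\sigma_Y^2-\frac2k\sum_i\min(\tau,\lambda_i).$$

First take $U_i=b_i\xi_i+N_i/t_i$, where $b_i=(1-t_i^{-2})^{1/2}$ and the $N_i$ are independent standard normal variables. The maximum entropy bound gives $I(\xi;U)\le kR^{(k)}$. The error $\xi_i-b_iU_i$ has variance $t_i^{-2}$, so every coupling has $c_i=\mathbb E(\xi_i-b_iU_i)\zeta_i\le1/t_i$. Hence

$$D_k(R^{(k)})\ge D^{(k)}.\tag{15}$$

Next take any $U$ with $I(\xi;U)\le kR$. Apply (14) to the conditional law of $(t_i\xi_i)_i$ given $U$ and to the law of $\zeta$. Averaging over $U$ gives a joint law with

$$\sum_i(t_i^2+1-2t_ic_i)\le\sum_i(t_i^2-1-2\log t_i)+2k(R+\Delta_k).$$

That is, $\sum_i(1-t_ic_i)\le k(R+\Delta_k-R^{(k)})$. The cost of this law exceeds $D^{(k)}$ by $\frac2k\sum_i\min(\tau,\lambda_i)(1-t_ic_i)$. When $\lambda_i<\tau$, we have $1-t_ic_i=1-c_i\ge0$, so the weight can be raised to $\tau$. Thus

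$$D_k(R)\le D^{(k)}+2\tau\,(R+\Delta_k-R^{(k)}).\tag{16}$$

We claim that $R^{(k)}\to R(\tau)$ and $D^{(k)}\to D(\tau)$. Approximate $\Phi_X,\Phi_Y$ within $\eta<1$ in $L^1(d\omega/2\pi)$ by nonnegative trigonometric polynomials $p,q$. Let $\Gamma_p,\Gamma_q$ be the associated circulant matrices. The trace norm of a Toeplitz matrix is at most $k$ times the $L^1$ norm of its symbol, so $\|\Sigma_X-\Gamma_p\|_1\le\eta k+O(1)$, and likewise for $Y$. The Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for Schatten norms [15] then gives, for large $k$,

$$\|\Sigma_X^{1/2}\Sigma_Y^{1/2}-\Gamma_p^{1/2}\Gamma_q^{1/2}\|_1=O(k\sqrt\eta).$$

By Mirsky's inequality, this bounds the $\ell^1$ distance between the ordered singular values. Those of the circulant product are the samples $\sqrt{pq}\,(2\pi j/k)$, and $\|\sqrt{pq}-\Psi\|_{L^1}=O(\sqrt\eta)$. The claim follows because $\min(\tau,\lambda)$ and $\max(0,\log(\lambda/\tau))$ are Lipschitz in $\lambda$.

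If $R>R(\tau)$, choose $\tau'<\tau$ with $R(\tau')<R$. Then (15) gives $D^*(R)\ge D(\tau')>D(\tau)$. If $R<R(\tau)-\Delta$, then (16) gives $D^*(R)<D(\tau)$. Theorem 1 completes the proof. ∎

For Gaussian sources with $\Phi_X=\Phi_Y$, this is the formula of [4], now proved over all admissible schemes. For different spectra, the water-filling is performed on their geometric mean. The upper bound extends the memoryless extremal theorem of [3].

## V. Identification at Zero Rate

Let $X$ be a weakly mixing source on a finite alphabet, let $Y$ be an independent copy, and use the Hamming distance. Put $D_{0+}=\lim_{R\downarrow0}D^*(R)$. By Theorem 1, the identification rate is zero for $D<D_{0+}$ and positive for $D>D_{0+}$.

A *B-process* is a stationary coding of an i.i.d. process. Ornstein's distance between processes is $\bar d(X,B)=\lim_n\bar d(P_{X^n},P_{B^n})$. We use three facts from [16, Ch. IV]:

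- Functions of mixing finite Markov chains are B-processes.
- The class of B-processes is closed under $\bar d$.
- For every B-process and $\eta>0$, there is $k$ with $\bar d(P_{B^{mk}},P_{B^k}^{\otimes m})\le\eta$ for all large $m$.

Let $\delta(X)$ be the $\bar d$-distance from $X$ to the B-processes on its alphabet.

**Theorem 3.** *In this setting,*

$$\delta(X)\le D_{0+}\le2\,\delta(X).$$

*Hence $R^*_{\rm ID}(D)>0$ for all $D>0$ if and only if $X$ is a B-process.*

*Proof.* Fix $\eta>0$. There is $k$ such that, for all large $n=mk$, some product $\nu$ of $m$ block laws satisfies $\bar d(P_{X^n},\nu)\le\delta(X)+\eta$. Let $I(X^n;U)\le nR$. Couple $X^n$ optimally with $Z\sim\nu$, with $U$ and $Z$ independent given $X^n$. Then $\mathbb E\,\bar d(P_{X^n|U},P_{Z|U})\le\delta(X)+\eta$. By (5) and Pinsker's inequality,

$$\mathbb E\,\bar d(P_{Z|U},\nu)\le\sqrt{I(Z;U)/(2m)}\le\sqrt{kR/2}.$$

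The triangle inequality gives $D^*(R)\le2\delta(X)+2\eta+\sqrt{kR/2}$. Let $R\to0$ and then $\eta\to0$.

For the lower bound, let $U$ be the past $(X_t)_{t\le0}$. Then $I(X^k;U)=k\kappa_X(k)$. Hence the numbers $v_k=\mathbb E\,\bar d(P_{X^k|U},P_{X^k})$ satisfy $\limsup_kv_k\le D_{0+}$.

Take a stationary renewal process, independent of $X$, whose gaps equal $k$ or $k+1$ with equal probability. Fill each gap with an independent sample of $P_{X^k}$, followed by a fixed letter if needed. The resulting process $B$ is a function of a mixing finite Markov chain. Given the renewal times, couple it with $X$ one block at a time, as in (5). By (3), each block costs at most $v_k$ per letter. Thus $\delta(X)\le\bar d(X,B)\le v_k+1/k$. Let $k\to\infty$. ∎

The qualitative statement is an operational counterpart of the characterization of B-processes by blowing-up [5].

**Example 2.** The $T,T^{-1}$ process, or random walk in random scenery, has a trivial tail but is not a B-process [6]. It has no deterministic component. Nevertheless, at some fixed positive threshold, signatures of $o(n)$ bits reject all but a vanishing fraction of independent queries, with no false negatives.

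## VI. Computing the Identification Rate

Formula (1) is multi-letter in general. It reduces to a single letter for memoryless sources, and it has an explicit error bound for hidden Markov sources.

**Corollary 1.**

*(a) If $X$ and $Y$ are i.i.d. on Polish alphabets, and $\rho$ is continuous and satisfies (2), then (1) and (12) hold with $k=1$.*

*(b) Let $X$ be a function of a stationary irreducible Markov chain with $N$ states. Let $Y$ be a function of a stationary irreducible aperiodic finite chain, and let $t_Y$ be the largest expected meeting time of two independent copies of that chain. If $\rho\le1$, then for every $k$,*

$$D_k(R)\le D^*(R)\le D_k\Big(R+\frac{\log N}k\Big)+\frac{t_Y}k.$$

*Proof.* Split $X^{mk}$ into consecutive blocks, let $I(X^{mk};U)\le mkR$, and put $U_j=(U,\mathbf X_{<j})$. Then

$$\sum_jI(\mathbf X_j;U_j)=I(X^{mk};U)+\sum_jI(\mathbf X_j;\mathbf X_{<j}).$$

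In (a), take $k=1$. The last sum vanishes, so (5) and concavity give $D_m\le D_1$.

In (b), each term of the last sum is at most $\log N$. Running two copies of the query chain independently until they meet, and together afterwards, gives $\bar d(P_{Y^{mk}},P_{Y^k}^{\otimes m})\le t_Y/k$ by (5). Now apply (4), (5) and concavity, and let $m\to\infty$. ∎

Part (a) supplies the converse for non-Gaussian continuous sources that is missing in [3]. In part (b), $D_k$ is the finite-dimensional program of [2] for the block alphabet, so it can be evaluated by the method given there.

## VII. Conclusions

We determined the identification rate for ergodic data and independent weakly mixing queries, and proved a strong converse that requires no concentration property of either source. Weak mixing cannot be dropped. The result confirms the water-filling formula of Wu, Wang and Flierl and shows that it is the worst case in this class for a given spectrum. For a finite-alphabet source queried by an independent copy under the Hamming distance, the zero-rate threshold equals the distance to the B-processes within a factor of two. We do not obtain a speed of convergence in (12), or a formula for query sources that are not weakly mixing.
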